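\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\St}{\widetilde S}
\newcommand{\Sh}{\widehat S}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\title{When escort duality forces the trace form of entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An entropy can be maximized under ordinary constraints or under escort constraints. Two entropies are dual when the two procedures have the same stationary distributions for all energy spectra. Known dualities start from an entropy that is assumed to be of trace form, or a function of one. Here we drop this assumption and consider arbitrary symmetric real-analytic entropies on $W$ states, with analytic escort functions. For $W\ge16$ we prove that an entropy with a dual is, near generic points, a function of a trace-form entropy, unless the escort function solves one of an explicit finite-parameter family of differential equations. Outside this family we list all dual pairs. For $W\ge4$ and any analytic generalized logarithm, we show that duality for an interval of the associated Tsallis--Souza escorts singles out the Hanel--Thurner entropy, up to local reparametrization, among entropies with a strict maximum at the equidistribution. The power-law escorts of Tsallis statistics behave in the opposite way. For $W\ge5$ we determine all escorts for which the duality equations are unobstructed. They include the power laws, and the local analytic solutions then depend on $W-2$ functions of two variables. We give explicit dual pairs that obey the first three Shannon--Khinchin axioms and are not functions of a trace form.
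\end{abstract}

\noindent{\small\bf Keywords:} {\small generalized entropy $|$ maximum entropy principle $|$ escort probabilities $|$ duality $|$ integrability}

\bigskip

Statistical systems that violate the fourth Shannon--Khinchin (SK) axiom\footnote{The first three axioms ask that entropy depend continuously on the probabilities alone, that it be largest at the equidistribution, and that a state of probability zero leave it unchanged. The fourth is the chain rule for composite systems.} are usually described by entropies of \emph{trace form}, $S=\sum_{i=1}^W s(p_i)$. The function $\Lambda=-s'$ is a generalized logarithm, and its inverse gives the distribution function. The trace form does not follow from the first three axioms. It is an additional assumption.

In the maximum entropy principle one looks for stationary points of
\begin{equation}
\Phi[p]=S[p]-\alpha\Big(\sum_i p_i-1\Big)-\beta\Big(\sum_i Q_i\epsilon_i-U\Big).
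\label{mep}
\end{equation}
The weights are either the probabilities themselves, $Q_i=p_i$, or \emph{escort probabilities}
\begin{equation}
Q_i=P_i=\frac{u(p_i)}{Z},\qquad Z=\sum_j u(p_j).
\label{escort}
\end{equation}
Tsallis statistics uses $u(p)=p^q$ \cite{TMP}. The Hanel--Thurner (HT) approach uses ordinary constraints \cite{HT07}, and the Tsallis--Souza (TS) approach uses $u=p+\nu s$ \cite{TS}. Hanel, Thurner and Gell-Mann \cite{HTG11,HTG12} showed that the last two approaches give the same distributions when
\begin{equation}
\frac1{\Lambda_{TS,\nu}}-\frac1{\Lambda_{HT}}=\nu .
\label{htts}
\end{equation}
Thus one HT entropy has a spectrum of TS partners, and in \cite{HTG12} a theory of generalized logarithms is built on this relation. Both entropies are assumed there to be of trace form.

Other ways of trading an escort constraint for an ordinary one are known. For $u=p^q$ there are the maps $q\to2-q$ and $q\to1/q$ \cite{Ferri,Bercher,Ilic}; see also the recent study \cite{DT}. The escort $u=1/\Lambda'$ of Naudts \cite{Naudts} leads to the entropy of Amari, Ohara and Matsuzoe \cite{AOM}, whose duality with the HT entropy is analyzed in \cite{KHT}. A recent review is \cite{Korbel}. In all these dualities the entropy used with ordinary constraints is, from the start, a function of a trace form. To our knowledge the converse problem has not been treated: which entropies have a dual at all?

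Our results can be summarized as follows. For symmetric analytic entropies on at least sixteen states, and for all escorts outside an explicit exceptional family, duality \emph{implies} the trace form and the existence of a generalized logarithm. Next, the spectrum of escorts in Eq.~(\ref{htts}) determines the HT entropy among analytic entropies with a strict maximum at the equidistribution. This converse of the HT--TS duality holds for $W\ge4$ and has no exceptional cases. Finally, for $W\ge5$ we find exactly which escorts make the local duality equations unobstructed, and the escorts $p^q$ are among them. We do not classify dual pairs for the remaining exceptional escorts. The theorems and their proofs are collected in the supporting information (SI).

\section*{The duality}

Let $\Delta$ be the open probability simplex on $W$ states. An \emph{escort function} is a real-analytic function $u:(0,1)\to(0,\infty)$ that has $u'>0$ and is not affine. An \emph{entropy} is any non-constant real-analytic function $S$ on $\Delta$ that is symmetric in the $p_i$. We assume neither concavity nor a composition rule. We write $\dd S=\sum_i v_i\,\dd p_i$ with $\sum_i v_i=0$.

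The stationarity conditions for $S$ with ordinary constraints, and for a second function $\St$ with escort constraints, are
\[
\dd S=\beta\sum_i\epsilon_i\,\dd p_i,\qquad \dd\St=\tilde\beta\sum_i\epsilon_i\,\dd P_i .
\]
Let $\St$ be smooth on an open set $O\subset\Delta$ where $\dd S$ and $\dd\St$ do not vanish. We call $\St$ a \emph{$u$-dual} of $S$ if, for every $p\in O$ and every spectrum $\epsilon$, the first condition holds for some $\beta$ exactly when the second holds for some $\tilde\beta$. The first condition says that $\epsilon$ is a non-constant affine function of $v$. The map $p\mapsto P$ is a local diffeomorphism, so duality means
\begin{equation}
\dd\St=\mu\,\Theta,\qquad \Theta=\sum_i v_i\,\dd P_i,
\label{dual}
\end{equation}
with a nowhere vanishing function $\mu$. By the Frobenius theorem a dual exists locally if and only if
\begin{equation}
\Theta\wedge\dd\Theta=0 .
\label{frob}
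\end{equation}
This is Carath\'eodory's condition for the heat form $\Theta$ of the escort description. It is an analytic identity, so it holds on all of $\Delta$ once it holds on an open set. We then say that \emph{$S$ has a $u$-dual}. The dual is locally unique up to reparametrization. For $W=3$ the condition is empty.

It is useful to look at the problem from the side of $\St$. Put $x_i=u(p_i)$ and extend $\St$ to a function $\Sh(x)$ that is homogeneous of degree zero. Its gradient $\sigma$ and Hessian $G$ obey Euler's relations
\begin{equation}
\textstyle\sum_i x_i\sigma_i=0,\qquad Gx=-\sigma .
\label{euler}
\end{equation}
The escort enters through the functions
\begin{equation}
a=u',\qquad b=\frac1a,\qquad k=Da=\frac{uu''}{u'},\qquad h=Dk,\qquad\text{where}\quad D=u\frac{\dd}{\dd u}.
\label{abk}
\end{equation}
We identify a function $f$ with the vector $(f(p_i))_i$ and with the corresponding diagonal matrix. Products of vectors are taken componentwise, and $\one=(1,\dots,1)$. Then $\St$ is locally the dual of some function if and only if (Lemma~1, SI)
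\begin{equation}
\text{the bilinear form $[a,G]$ vanishes on } L=\{\one,\sigma\}^\perp .
\label{C1}
\end{equation}
We call this second-order system the \emph{duality equations}. It resembles the equations of Veronese webs \cite{Zak,KP}, where one also asks that a gradient stay integrable after multiplication by a diagonal operator. Here, however, two different normalizations are present, $\sum p_i=1$ and $\sum P_i=1$. Their mismatch produces a hidden equation. Wherever $\one,\sigma,b$ are linearly independent, every solution of Eq.~(\ref{C1}) also satisfies
\begin{equation}
\text{the bilinear form $[k,G]$ vanishes on } \{\one,\sigma,b\}^\perp .
\label{C2}
\end{equation}
One Hessian must therefore commute with two diagonal matrices up to terms of small rank. This is the source of the rigidity described next.

\section*{The functional form of dual entropies}

For a non-constant analytic function $\Lambda$ on $(0,1)$ let
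\[
T_\Lambda[p]=-\sum_i\int_{1/W}^{p_i}\Lambda(y)\,\dd y .
\]
We say that $S$ is of \emph{trace type with logarithm $\Lambda$} if $\dd S\wedge\dd T_\Lambda=0$ on $\Delta$. Near every point with $\dd T_\Lambda\ne0$ such an $S$ is a function of $T_\Lambda$. Away from the critical points of the two functions, its stationary distributions are the solutions of $\Lambda(p_i)=-\alpha-\beta\epsilon_i$.

We call $u$ \emph{exceptional} if it satisfies an equation
\begin{equation}
a\,\Xi(a)\,h=\Pi(a,k),
\label{exc}
\end{equation}
where $\Xi$ and $\Pi$ are polynomials, not both zero, such that $\Xi$ has degree at most two, and $\Pi$ has total degree at most four and degree at most two in $k$. This is an ordinary differential equation of order at most three for $u$, with fifteen constant coefficients. Whether a given $u$ is exceptional is decided by a single Wronskian.

Our main result (Theorem~1, SI) is the following. \emph{Let $W\ge16$ and let $u$ not be exceptional. An entropy has a $u$-dual if and only if it is of trace type, with a logarithm that is either $\Lambda=1/u'$ or a solution of}
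\begin{equation}
u\Lambda'=c_0+(c_1+c_2\Lambda)\,u'
\label{ode}
\end{equation}
\emph{with constants $c_0,c_1,c_2$.}

The duals are explicit. In the first case $\St=Z$. In the second case put $\kappa=1+c_2$ and
\[
A=\sum_i\int^{p_i}\Lambda\,\dd u,\qquad B=\sum_i u(p_i)\Lambda(p_i).
\]
Then $C=B-\kappa A-c_1Z$ is constant on $\Delta$, and
\begin{equation}
\St=-\frac{A}{Z^{\kappa}}+\int^Z\frac{c_1y+C}{y^{\kappa+1}}\,\dd y .
\label{Sdual}
\end{equation}
Up to an affine change of $\Lambda$, the first case is the HT--TS duality. The second contains the duality of \cite{AOM,KHT}: for $u\Lambda'=1$ and $C=0$ one gets $\St=-B/Z$. The main content of the theorem is the ``only if'' part. Among all symmetric analytic functions of $W$ probabilities, duality leaves only a finite-parameter family and its reparametrizations.

\section*{The spectrum of escorts and the HT entropy}

Let $\Lambda$ be an analytic generalized logarithm on $(0,1)$, with $\Lambda'>0$. Then $T_\Lambda$ is the HT entropy up to an additive constant. By Eq.~(\ref{htts}), the TS escort function $p+\nu s_{TS,\nu}$ equals
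\begin{equation}
u_\nu(p)=\int_0^p\frac{\dd y}{1+\nu\Lambda(y)} .
\label{unu}
\end{equation}
We call $\nu\neq0$ \emph{admissible} if $\inf_{(0,1)}(1+\nu\Lambda)>0$. The HT entropy has a $u_\nu$-dual for every admissible $\nu$.

This property characterizes it (Theorem~2, SI). \emph{Let $W\ge4$, and let $S$ be an entropy with a strict local maximum at the equidistribution. If $S$ has a $u_\nu$-dual for uncountably many admissible $\nu$, then $S$ is of trace type with logarithm $\Lambda$.}

No logarithm is excluded here, and the bound $W\ge4$ is sharp. The proof continues Eq.~(\ref{frob}) to complex $\nu$. The $W$ numbers $u_\nu(p_i)$ then have different branch points, and Eq.~(\ref{frob}) splits into $W$ separate equations. A single value of $\nu$ does not always suffice (Example~3).

\section*{Power-law escorts and integrability}

The escort $u=p^q$ is exceptional, because $k$ is proportional to $a$. In that case Eq.~(\ref{C2}) says nothing new. More generally, $k$ is an affine function of $a$ exactly when
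\begin{equation}
u'=\gamma_0+\gamma_1u^r\qquad\text{or}\qquad u'=\gamma_0+\gamma_1\log u ,
\label{tsallis}
\end{equation}
with constants $\gamma_0,\gamma_1,r$. The power law has $\gamma_0=0$ and $r=1-1/q$.

In this section $S$ and $\St$ are local and need not be symmetric. We call a pair $(p,\sigma)$ \emph{regular} if the $a_i$ are distinct and the rational functions
\begin{equation}
\sum_i\frac{x_i}{a_i-z}\qquad\text{and}\qquad\sum_i\frac{x_i\sigma_i}{a_i-z}
\label{reg}
\end{equation}
have no common zero $z\in\C$. Regular pairs form a dense open set. Indeed, the first function has finitely many zeros, and each of them excludes one hyperplane of vectors $\sigma\perp x$. We call the duality equations \emph{unobstructed} if every second-order Taylor polynomial that has regular $(p,\sigma)$ and satisfies Eq.~(\ref{C1}) at $p$ belongs to a local solution.

We prove the following (Theorem~3, SI). \emph{For $W\ge5$ the duality equations are unobstructed if and only if $u$ satisfies Eq.~(\ref{tsallis}). In that case the local analytic solutions at a regular pair have $(W-2)j+1$ free Taylor coefficients in every degree $j\ge2$.}

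This is the count for $W-2$ arbitrary functions of two variables. A function $F(\sum_i s_i(p_i))$ has at most $W+1$ new coefficients in each degree. For the escorts of Tsallis statistics, the entropies of trace type are therefore only a very small part of the local solutions.

\section*{Examples}

\noindent{\bf Example 1 - Stretched exponentials}:
Take $\Lambda(p)=1-(1-d\log p)^{1/d}$ with $d>0$, $d\neq1$, as in \cite{HTG12}, and let $\nu<0$, $\nu\ne-1$. We show that $u=u_\nu$ is not exceptional, so that Theorem~1 applies. Use $y=\Lambda(p)$ as the variable, with $p=\cE(y)=\exp(-[(1-y)^d-1]/d)$. Then $b=1+\nu y$, $\dd u/\dd y=a\cE'$, and
\[
k=-\frac{\nu a u}{\cE'},\qquad ah=ak+k^2\Big(1+\frac{b\,\cE''}{\nu\,\cE'}\Big),\qquad
\frac{\cE''}{\cE'}=\frac{(1-y)^d-(d-1)}{1-y}.
\]
Continue these functions through the upper half-plane to the point $y=-1/\nu$. There $a$ and $\cE'$ are meromorphic, while each loop around the point adds the same nonzero constant to $u$. Equation~(\ref{exc}) must therefore hold separately for each power of $k$. If $\Xi=0$ this gives $\Pi=0$. Otherwise it makes $b\,\cE''/\cE'$ a rational function of $y$ of degree at most two. But this function is not rational for non-integer $d$, and it has degree $d+1\geq3$ for integer $d\geq2$.

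\head{Example 2 - Power laws}:
Let $u=p^q$ with $\frac12<q<2$, $q\ne1$, and write $H_t[p]=\sum_ip_i^t/(t(1-t))$. Both $H_q[p]$ and $H_{1/q}[P]$ are monotonic functions of $Z$. For \emph{any} analytic $f$ with $f'>0$, consider
\begin{equation}
S=H_{2-q}[p]+f(H_q[p]),\qquad \St=H_{2-1/q}[P]+g(H_{1/q}[P]),\qquad f'g'=Z^{2/q-2},
\label{fg}
\end{equation}
where the last equation defines $g$. Using $P_i=p_i^q/Z$ one finds
\[
\frac{\partial S}{\partial p_i}=\frac{p_i^{1-q}-f'p_i^{q-1}}{q-1},\qquad
\frac{\partial \St}{\partial P_i}=q\,g'Z^{1-1/q}\,\frac{\partial S}{\partial p_i},
\]
so the two entropies are dual. For an entropy of trace type the ratio $(v_1-v_2)/(v_1-v_3)$ depends only on $p_1,p_2,p_3$. Here it also depends on $f'$, so $S$ is not of trace type if $W\ge5$ and $f$ is not affine. With $\|p\|_t=(\sum_ip_i^t)^{1/t}$ and $c>0$, the choice $f'=cZ^{1/q-1}$ gives
\[
S=H_{2-q}[p]+\frac{c\,\|p\|_q}{1-q},\qquad \St=H_{2-1/q}[P]+\frac{\|P\|_{1/q}}{c\,(1-1/q)} .
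\]
These are strictly concave in $p$ and $P$, respectively, so their common stationary distributions are global maxima. Both obey the first three SK axioms.

\head{Example 3 - Another exceptional escort}:
Up to a factor, $u=\log(1+p)$ is the escort $u_{1/2}$ of the logarithm $\Lambda(p)=p-1$. It satisfies $ah=ak+k^2$, so it is exceptional, but it does not satisfy Eq.~(\ref{tsallis}). Put $Y=\sum_i(1+p_i)\log(1+p_i)$ and, for $c>0$,
\[
S=-Y^2-c\sum_ip_i^2,\qquad \St=-\sum_iP_i^2-\frac{c}{Z^2}.
\]
Then $v=-2(Yu+cb)$ modulo $\one$. Since $\sum_i u(p_i)\,\dd P_i=Z\sum_i P_i\,\dd P_i$ and $\sum_ib_i\,\dd P_i=-Y\dd Z/Z^2$, we get $\Theta=YZ\,\dd\St$. The entropy $S$ is strictly concave, and for $W\ge5$ the test of Example~2 shows that it is not of trace type. So the exceptional family in Theorem~1 cannot be reduced to Eq.~(\ref{tsallis}), and one value of $\nu$ is not enough in Theorem~2.

\section*{Discussion}

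The duality between ordinary and escort constraints was derived in \cite{HTG11,HTG12} from the trace form. We have shown that the implication can be reversed. For symmetric analytic entropies on at least sixteen states and a non-exceptional escort, the existence of a second, escort description forces a generalized logarithm, and Eqs.~(\ref{ode}) and (\ref{Sdual}) complete the list of dual pairs. This gives a reason for the trace form that makes no reference to the composition of subsystems. If duality is required along a TS spectrum and the maximum at the equidistribution is strict, four states suffice and no escort has to be excluded.

Tsallis statistics lies at the other extreme. Its escorts belong to the only family for which the duality equations are unobstructed. The familiar equivalence of $q$-averages and ordinary averages is one solution of a system with a functional freedom of two variables.

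Our results concern stationary distributions, as in Eq.~(\ref{mep}), and Theorem~3 is local. We do not claim that the bound $W\ge16$ is optimal, or that every exceptional escort has dual pairs that are not of trace type. Deciding which of them do is an open problem.

\newpage
\noindent{\large\bf Supporting Information}

\medskip\noindent
For vectors $f,g\in\R^W$ put $f\wedge g=fg^T-gf^T$ and $f\odot g=fg^T+gf^T$. For a diagonal matrix $c$,
\begin{equation}
[c,f\wedge g]=(cf)\odot g-f\odot(cg),\qquad [c,f\odot g]=(cf)\wedge g+(cg)\wedge f .
\label{comm}
\end{equation}
The points $x=(u(p_i))_i$ form a hypersurface $M\subset\R^W$ with tangent space $b^\perp$. Since $\langle b,x\rangle>0$, it is transversal to the rays through the origin. Hence $p\mapsto P$ is a local diffeomorphism, and $\Sh$ is well defined on the cone over a small piece of $M$. We regard $a,b,k,h$ as functions of $p$ or of $x=u(p)$, as convenient. If $\dd\St\neq0$, then $\sigma$ is not a multiple of $\one$, by Eq.~(\ref{euler}).

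\head{Lemma 1.} {\it Let $\St$ be smooth, with $\dd\St\ne0$. Then $\St$ is locally the $u$-dual of some function if and only if Eq.~(\ref{C1}) holds. In that case Eq.~(\ref{C2}) holds wherever $\one,\sigma,b$ are independent.}

\head{Proof of Lemma 1.}
By Eq.~(\ref{euler}), $\dd\St=\sum_i\sigma_i\,\dd x_i=Z\sum_i\sigma_i\,\dd P_i$. Comparison with Eq.~(\ref{dual}) shows that $S$ and $\St$ are dual exactly when $\sigma$ is a non-constant affine function of $v$. Equivalently, $\dd S$ is a nonzero multiple of $\theta=\sum_i\sigma_i\,\dd p_i=\sum_ib_i\sigma_i\,\dd x_i$. Such an $S$ exists locally if and only if $\dd\theta=\sum_ib_i\,\dd\sigma_i\wedge\dd x_i$ vanishes on the kernel of $\theta$ in $TM$, that is,
\begin{equation}
\langle GX,bY\rangle=\langle GY,bX\rangle\qquad\text{for all }X,Y\perp b,\,b\sigma .
\label{C1b}
\end{equation}
Substituting $X=aX'$ and $Y=aY'$ gives Eq.~(\ref{C1}).

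Now use $P$ as the coordinate, so that the point of $M$ is $Z(P)P$. Let $\bar\sigma$ be the gradient of $\Sh$ at $P$. The level sets of $\Sh$ in the simplex $\sum P_i=1$ have tangent space $L$. By homogeneity, Eq.~(\ref{C1}) says that on each of them
\[
\sum_i a(ZP_i)\,\dd\bar\sigma_i\wedge\dd P_i=0 .
\]
Since $\dd[a(ZP_i)]=k(ZP_i)(\dd Z/Z+\dd P_i/P_i)$, the exterior derivative of this identity gives
\[
\dd Z\wedge\sum_i k(ZP_i)\,\dd\bar\sigma_i\wedge\dd P_i=0
\]
on the level set. From $\sum_ib_i(P_i\,\dd Z+Z\,\dd P_i)=0$ we see that $\dd Z$ is a nonzero multiple of $\sum_i b_i\,\dd P_i$. If $\one,\sigma,b$ are independent, it does not vanish on $L$. The two-form must then vanish on $L\cap b^\perp$, which is Eq.~(\ref{C2}). \hfill$\square$

\head{Theorem 1.} {\it Let $W\ge16$ and let $u$ be an escort function that is not exceptional. An entropy $S$ has a $u$-dual if and only if it is of trace type with logarithm $\Lambda=1/u'$, or with a logarithm that solves Eq.~(\ref{ode}). Every dual is then locally a function of $Z$, or of the expression in Eq.~(\ref{Sdual}), respectively.}

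\head{Proof of Theorem 1.}
Let $S$ be of trace type. Where $\dd S$ and $\dd T_\Lambda$ do not vanish, $\Theta$ is a nonzero multiple of
\[
\sum_i\Lambda(p_i)\,\dd P_i=\frac{Z\,\dd A-B\,\dd Z}{Z^2}.
\]
If $\Lambda=1/u'$, then $\dd A=0$ and $B>0$, so $Z$ is a dual. If Eq.~(\ref{ode}) holds, then $\dd B=\kappa\,\dd A+c_1\,\dd Z$ on $\Delta$. So $C$ is constant, and Eq.~(\ref{Sdual}) gives $\dd\St=-Z^{-\kappa-1}(Z\,\dd A-B\,\dd Z)$. This proves sufficiency and the last statement. For necessity, let $\St$ be a dual on $O$.

\medskip\noindent\emph{Step 1: Generic points.}
Let $\cP$ be the span of the twelve functions
\[
b^2,\ b,\ 1,\ a,\ a^2,\qquad b^2k,\ bk,\ k,\ ak,\qquad b^2k^2,\ bk^2,\ k^2 .
\]
Dividing Eq.~(\ref{exc}) by $a^2$, we see that these functions together with $bh,h,ah$ are linearly independent. Since $W\ge16$, the coordinates $p_1,\dots,p_{15}$ vary freely in an open set. By analyticity the fifteen corresponding vectors are independent on a dense open subset of $\Delta$. The $a_i$ are distinct on such a set. So are the $v_i$, because $v_1\equiv v_2$ would make $S$ constant by symmetry.

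If $\one,v,b$ are dependent everywhere, then $S$ is of trace type with logarithm $b=1/u'$, and we are done. Otherwise one $3\times3$ minor of the matrix $(\one,v,b)$ is not identically zero, and by symmetry none of them is. We shrink $O$ so that all these generic properties hold on it. Since $\sigma$ is a non-constant affine function of $v$, they also hold with $\sigma$ in place of $v$.

\medskip\noindent\emph{Step 2: The vectors $k,k\sigma,a,a\sigma,\one,\sigma,b$ are independent on an open subset of $O$.}
Suppose not. Then $k,kv,a,av,\one,v,b$ are dependent on all of $\Delta$. Their Gram matrix has symmetric analytic entries, so by Cramer's rule there is a nontrivial relation
\[
\ell v=m,\qquad \ell=\ell_0+\ell_1a+\ell_2k,\qquad m=m_0b+m_1+m_2a+m_3k,
\]
whose coefficients are symmetric analytic functions on $\Delta$. If one component of the vector $\ell$ vanished identically, all would. The independence of $b,\one,a,k$ would then make the relation trivial. After shrinking $O$ and changing $m$, we may therefore write
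\[
\sigma_i=R(x_i),\qquad R=\frac m\ell ,
\]
where the coefficients of $\ell$ and $m$ are smooth functions on $O$. Derivatives $R_x$ and $DR=xR_x$ are taken with these coefficients held fixed. Put
\[
\cA=\spn(b,\one,a,k),\qquad \cB=\spn(\one,a,k),\qquad \cV=\ell^{-2}(\ell\cA+m\cB),
\]
and $G^\circ=G-\diag(R_x(x_i))$. The space $\cV$ contains $\one$ and $\sigma$. Differentiating $\sigma_i=R(x_i)$ along $M$ gives $G^\circ X\in\cV$ for all $X\perp b$.

We claim that the range of $G^\circ$ lies in $\cV+b\cV$. Let $w\perp\cV+b\cV$. Then $w\perp b,b\sigma$. Since $G^\circ$ is symmetric, $G^\circ w$ is orthogonal to every $X\perp b$, so $G^\circ w=cb$ for some number $c$. Equation~(\ref{C1b}) also holds for $G^\circ$. With $X=w$ it gives
\[
c\,\langle b^2,Y\rangle=\langle b\,G^\circ Y,w\rangle=0\qquad\text{for all }Y\perp b,\,b\sigma .
\]
Since $b^2\notin\spn(b,b\sigma)$, we get $c=0$. Thus $G^\circ$ annihilates $(\cV+b\cV)^\perp$, and the claim follows by symmetry.

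Euler's relation $Gx=-\sigma$ now gives $DR=-\sigma-G^\circ x\in\cV+b\cV$. Multiplying by $\ell^2$,
\begin{equation}
(m_3\ell-\ell_2m)\,h+k\,(\ell\,\partial_am-m\,\partial_a\ell)\ \in\ \cA\cB+b\,\cA\cB ,
\label{DR}
\end{equation}
where $\cA\cB$ is the span of products, $\partial_am=m_2-m_0b^2$ and $\partial_a\ell=\ell_1$. The right side and the second term on the left lie in $\cP$. The factor $m_3\ell-\ell_2m$ lies in $\spn(b,\one,a)$, because its terms in $k$ cancel. By Step~1 this factor is zero. If $\ell_2\ne0$, then $\sigma=m/\ell$ is a multiple of $\one$, which is impossible. Hence $\ell_2=0$, and then $m_3=0$, at every point of $O$.

We can now repeat the argument with $\cA=\spn(b,\one,a)$ and $\cB=\spn(\one,a)$. Equation~(\ref{DR}) becomes
\[
k\,(\ell\,\partial_am-m\,\partial_a\ell)\in\spn(b^2,b,\one,a,a^2).
\]
The left side lies in $\spn(b^2k,bk,k,ak)$. By Step~1, the Laurent polynomial $\ell\,\partial_am-m\,\partial_a\ell$ is zero. Again $\sigma$ is a multiple of $\one$, a contradiction. We shrink $O$ so that the seven vectors are independent on it.

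\medskip\noindent\emph{Step 3: The Hessian.}
By Lemma~1 there are vectors $r_1,r_2,s_1,s_2,s_3$, which can be chosen smoothly, such that
\[
[a,G]=\one\wedge r_1+\sigma\wedge r_2,\qquad [k,G]=\one\wedge s_1+\sigma\wedge s_2+b\wedge s_3 .
\]
Diagonal matrices commute, so $[k,[a,G]]=[a,[k,G]]$. By Eq.~(\ref{comm}) this reads $\sum_{i=1}^7f_i\odot g_i=0$, with
\[
\begin{array}{c|ccccccc}
i&1&2&3&4&5&6&7\\ \hline
f_i&k&k\sigma&a&a\sigma&\one&\sigma&b\\
g_i&r_1&r_2&-s_1&-s_2&as_1-kr_1-s_3&as_2-kr_2&as_3
\end{array}
\]
The $f_i$ are independent. Applying the identity to vectors dual to them shows that $g_i=\sum_jC_{ij}f_j$ with an antisymmetric matrix $(C_{ij})$. Insert this into the relation $g_6+ag_4+kg_2=0$, which is visible in the table. All terms that contain $\sigma$ cancel by antisymmetry. What remains is
\begin{multline*}
C_{21}k^2+(C_{23}+C_{41})ak+(C_{25}+C_{61})k+C_{27}bk\\
+C_{43}a^2+(C_{45}+C_{63})a+(C_{47}+C_{65})\one+C_{67}b=0 .
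\end{multline*}
Step~1 gives $C_{12}=C_{27}=0$, $C_{23}=C_{14}$ and $C_{25}=C_{16}$. Therefore
\[
[a,G]=C_{13}\,\one\wedge a+C_{14}(\one\wedge a\sigma+\sigma\wedge a)+C_{24}\,\sigma\wedge a\sigma+C_{17}\,\one\wedge b .
\]
The $a_i$ are distinct, so $[a,G]$ determines the off-diagonal entries of $G$. By Eq.~(\ref{comm}),
\begin{equation}
G=\diag(\delta_i)-C_{13}\,\one\one^T-C_{14}\,\one\odot\sigma-C_{24}\,\sigma\sigma^T+C_{17}\,bb^T
\label{hess}
\end{equation}
for some functions $\delta_i$.

\medskip\noindent\emph{Step 4: Integration.}
On $M$ we have $\sum_i b_i\,\dd x_i=0$, so Eq.~(\ref{hess}) gives
\[
\dd\sigma_i=\delta_i\,\dd x_i+\varphi+\sigma_i\psi ,
\]
with one-forms $\varphi,\psi$ that do not depend on $i$. Taking the exterior derivative,
\[
\dd\varphi+\varphi\wedge\psi+\sigma_i\,\dd\psi\equiv0\pmod{\dd x_i}.
\]
Use $x_1,\dots,x_{W-1}$ as coordinates. Compare the coefficients of $\dd x_j\wedge\dd x_l$ for two indices $i\le W-1$ outside $\{j,l\}$. Since the $\sigma_i$ are distinct, we get $\dd\psi=0$ and $\dd\varphi+\varphi\wedge\psi=0$. So locally $\psi=\dd\log g$ and $\varphi=g\,\dd c$ for functions $g>0$ and $c$. Then $\Lambda_i=\sigma_i/g-c$ satisfies $\dd\Lambda_i=(\delta_i/g)\,\dd x_i$, and so it is locally a function of $p_i$ alone.

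By Eqs.~(\ref{euler}) and (\ref{hess}), the vector $(x_i\delta_i)_i$ lies in $\spn(b,\one,\sigma)$. Hence
\[
D\Lambda_i=c_0b_i+c_1+c_2\Lambda_i
\]
with smooth functions $c_0,c_1,c_2$ on $O$ that do not depend on $i$. Differentiate along $\partial/\partial p_j-\partial/\partial p_l$ and denote this derivative by a dot. For $i\notin\{j,l\}$ we get $\dot c_0b_i+\dot c_1+\dot c_2\Lambda_i=0$. The minors in Step~1 do not vanish, so $c_0,c_1,c_2$ are constant. Thus each $\Lambda_i$ solves the linear equation (\ref{ode}), and it extends analytically to $(0,1)$.

The form $\tau=\sum_i\Lambda_i(p_i)\,\dd p_i$ satisfies $\dd S\wedge\tau=0$ on $O$, and hence on $\Delta$. By the symmetry of $S$, so does the form $\tau'$ in which the functions $\Lambda_1$ and $\Lambda_2$ are interchanged. On $O$ the two forms are therefore proportional. They take the same nonzero value on $\partial/\partial p_3-\partial/\partial p_4$, so they are equal. Evaluating them on $\partial/\partial p_1-\partial/\partial p_3$ gives $\Lambda_1=\Lambda_2$. In the same way all $\Lambda_i$ equal one function $\Lambda$. It is not constant because $\tau\ne0$, and $\dd S\wedge\dd T_\Lambda=0$. \hfill$\square$

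\head{Theorem 2.} {\it Let $W\ge4$, and let $\Lambda$ be analytic on $(0,1)$ with $\Lambda'>0$. Let $S$ be an entropy with a strict local maximum at the equidistribution. If $S$ has a $u_\nu$-dual for uncountably many admissible $\nu$, then $S$ is of trace type with logarithm $\Lambda$. Conversely, an entropy of trace type with logarithm $\Lambda$ has a $u_\nu$-dual for every admissible $\nu$.}

\head{Proof of Theorem 2.}
The converse holds because $\Lambda$ is affine in $1/u_\nu'$; see the first paragraph of the preceding proof, which applies to every escort function.

Let $K$ be the closure of the interval $\Lambda((0,1))$. For admissible $\nu$ the point $z=-1/\nu$ lies outside $K$, and $\nu u_\nu(p_i)$ equals
\[
U_i(z)=\int_0^{p_i}\frac{\dd y}{\Lambda(y)-z}.
\]
These functions are holomorphic on the connected set $\C\setminus K$. The escort probabilities are $U_i/\sum_jU_j$. Write $\Lambda_i=\Lambda(p_i)$ and
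\[
\eta=\sum_i\frac{\dd p_i}{\Lambda_i-z},\qquad \vartheta=\sum_i\frac{v_i\,\dd p_i}{\Lambda_i-z},\qquad Y=\sum_iU_i .
\]
Then $Y^2\Theta=Y\vartheta-(\sum_iU_iv_i)\eta$ and $Y^2\dd\Theta=Y\dd\vartheta-(\sum_iU_i\,\dd v_i)\wedge\eta$. Multiplying these, Eq.~(\ref{frob}) becomes linear in the $U_i$:
\begin{equation}
\sum_iU_i(z)\,\big[(\vartheta-v_i\eta)\wedge\dd\vartheta+\vartheta\wedge\eta\wedge\dd v_i\big]=0 .
\label{lin}
\end{equation}
Fix $p$ with distinct coordinates. Equation~(\ref{lin}) holds for uncountably many $z$, and hence on all of $\C\setminus K$. The brackets are rational in $z$.

The $U_i$ are linearly independent over the rational functions. Indeed, in a nontrivial relation take the largest $p_i$ whose coefficient is nonzero. Across a real interval just below $\Lambda_i$, the function $U_i$ has the nonzero jump $2\pi\mathrm{i}/\Lambda'(\Lambda^{-1}(z))$. The other terms of the relation have no jump there, which is a contradiction. So every bracket in Eq.~(\ref{lin}) vanishes. Subtracting two of them gives
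\[
\vartheta\wedge\eta\wedge\dd(v_i-v_j)=(v_i-v_j)\,\eta\wedge\dd\vartheta .
\]
Where $v_1\ne v_2$, the ratios $\varrho_i=(v_i-v_1)/(v_2-v_1)$, $i=3,\dots,W$, therefore satisfy
\begin{equation}
\vartheta\wedge\eta\wedge\dd\varrho_i=0 .
\label{ratio}
\end{equation}

For any $\epsilon$ and any small $\beta\ne0$, the function $S-\beta\sum_i\epsilon_ip_i$ has a local maximum near the equidistribution. At that point $v=\beta\epsilon$ modulo $\one$. So the map $(\varrho_3,\dots,\varrho_W)$ is onto $\R^{W-2}$. By Sard's theorem and analyticity, the $\dd\varrho_i$ are independent on a dense open set.

Suppose that $\one,v,\Lambda$ are independent somewhere. Choose a point where they are independent, the $p_i$ are distinct, $v_1\ne v_2$, and the $\dd\varrho_i$ are independent. For real $z\notin K$ the forms $\vartheta$ and $\eta$ are then independent on $T_p\Delta$, and Eq.~(\ref{ratio}) puts each $\dd\varrho_i$ in their span. Let $N$ be the space of vectors $w$ for which $\sum_iw_i\,\dd p_i$ lies in the span of the $\dd\varrho_i$. It has dimension $W-1\ge3$, and
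\[
(\Lambda-z)N\subset\spn(\one,v,\Lambda).
\]
Using two values of $z$, we see that both $N$ and $\Lambda N$ lie in this three-dimensional space. So $N$ equals it and is invariant under multiplication by $\Lambda$. But then $N$ contains the four independent vectors $\one,\Lambda,\Lambda^2,\Lambda^3$, a contradiction. Hence $\one,v,\Lambda$ are dependent everywhere, which means $\dd S\wedge\dd T_\Lambda=0$. \hfill$\square$

\head{Theorem 3.} {\it Let $W\ge5$ and let $u$ be an escort function. The duality equations are unobstructed if and only if $u$ satisfies Eq.~(\ref{tsallis}). In that case they are formally integrable at regular pairs $(p,\sigma)$, and every finite jet of a formal solution is the jet of a local analytic solution. For $j\ge2$, the solution jets of order $j$ over a given solution jet of order $j-1$ form an affine space of dimension $(W-2)j+1$.}

\medskip\noindent
The proof uses three classical results.
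\begin{itemize}
\item[(K)] Let $\pi_0,\pi_1:\R^n\to\R^{n-1}$ be linear. If every nonzero complex combination of them is onto, there are bases in which $\pi_0\xi=(\xi_1,\dots,\xi_{n-1})$ and $\pi_1\xi=(\xi_2,\dots,\xi_n)$. This is a case of Kronecker's normal form \cite[Ch.~XII]{Gantmacher}.
\item[(E)] The components of $\pi_0\xi\wedge\pi_1\xi$ are then independent quadrics that generate the ideal of the rational normal curve. The quotient ring has dimension $(n-1)j+1$ in degree $j$. By the Eagon--Northcott resolution, all syzygies of these quadrics are generated by the linear ones $\pi_i\xi\wedge(\pi_0\xi\wedge\pi_1\xi)=0$, $i=0,1$ \cite[Ch.~6]{Eisenbud}.
\item[(G)] Let $\cR_2$ be an analytic second-order system with first prolongation $\cR_3$. Suppose that its symbol is 2-acyclic, that the prolonged symbol has constant dimension, and that $\cR_3\to\cR_2$ is onto. Then $\cR_2$ is formally integrable, and every point of each prolongation is the jet of a local analytic solution \cite{Goldschmidt}. For one unknown function, 2-acyclicity means that the syzygies of the independent quadrics that define the symbol are generated by linear ones; see \cite[Ch.~VIII]{BCGGG}.
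\end{itemize}
The rational normal curve is familiar as the characteristic variety of dispersionless integrable hierarchies \cite{FK}. The point to be proved is the compatibility of the present system.

\head{Proof of Theorem 3.}
\emph{Necessity.} Fix $p$ with distinct $a_i$, and let $\sigma\perp x$ be regular, with $\one,\sigma,b$ independent. Let $e$ be the last unit vector. Define the off-diagonal entries of a symmetric matrix $G$ by $[a,G]=\sigma\wedge e$, and its diagonal entries by $Gx=-\sigma$. This gives a second-order jet that satisfies Eq.~(\ref{C1}). Moreover
\[
[k,G]=(f\sigma)\wedge e,\qquad f_i=\frac{k_i-k_W}{a_i-a_W}\quad(i<W),\qquad f_W=0 .
\]
If the jet belongs to a solution, Eq.~(\ref{C2}) holds, so $\one,b,\sigma,f\sigma,e$ are dependent. The determinant of $(\one,b,\sigma,f\sigma)$ on the first four coordinates then vanishes. It does so for a dense set of $(\sigma_1,\dots,\sigma_4)\in\R^4$, and hence identically. Its coefficient of $\sigma_1\sigma_2$ is $\pm(f_1-f_2)(b_3-b_4)$. So $f_1=f_2$, and the points $(a_i,k_i)$ for $i=1,2,W$ are collinear. Since $p_1,p_2,p_W$ vary freely, $k=ra+c$ with constants $r,c$. Integrating $u\,\dd a/\dd u=ra+c$ gives Eq.~(\ref{tsallis}).

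\medskip\noindent\emph{The symbol.} Let $n=W-1$, and identify $T_x^*M$ with $x^\perp$. On the cone consider the two-form
\[
\omega=\sum_ia(x_i)\,\dd\sigma_i\wedge\dd x_i .
\]
Equation~(\ref{C1}) says that $\omega|_L=0$. Adding $\xi\xi^T$ to $G$, with $\xi\perp x$, changes $\omega|_L$ by $\pi_0\xi\wedge\pi_1\xi$, where
\[
\pi_0\xi=\xi|_L,\qquad \pi_1\xi=(a\xi)|_L .
\]
The map $\pi_0:x^\perp\to L^*$ is onto, because $x^\perp$ and $\one$ span $\R^W$. The map $\pi_1-z\pi_0$ fails to be onto only if some nonzero $X\in L\otimes\C$ satisfies $(a-z)X=cx$. For $c=0$ this makes $X$ a multiple of a unit vector, which contradicts $X\perp\one$. For $c\ne0$ it makes $z$ a common zero of the two functions in Eq.~(\ref{reg}). So (K) and (E) apply at regular pairs. There the duality equations define an analytic affine bundle $\cR_2$ over the first-order jets. Its symbol is 2-acyclic and has dimension $(W-2)j+1$ in degree $j$. By (G), it remains to show that $\cR_3\to\cR_2$ is onto when Eq.~(\ref{tsallis}) holds.

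\medskip\noindent\emph{Compatibility.} Let $\Sh$ be any analytic function, homogeneous of degree zero, whose second-order jet at $x\in M$ lies in $\cR_2$. On the cone, where $Z=\sum_ix_i$, write
\begin{equation}
\omega=\dd\Sh\wedge\rho_1+\dd Z\wedge\rho_2+E .
\label{split}
\end{equation}
Here $E$ is $\omega$ composed with the orthogonal projection onto $L$, and $\rho_1,\rho_2$ are one-forms. The form $\omega$ depends on $a$ only through the differences $a(x_i)-a(x_j)$, and by Eq.~(\ref{tsallis}) these are homogeneous functions of $x$. Therefore $E$ vanishes not only at $x$ but along the ray through $x$. This is the only place where Eq.~(\ref{tsallis}) is used. The first derivative of $E$ at $x$ thus has the form $\sum_l\xi_l\otimes E_l$, with $\xi_l\perp x$.

We must make $\sum_l\xi_l\otimes E_l|_L$ vanish by changing the third derivatives of $\St$. A cubic term $\xi^3/6$ changes it by $\xi\otimes(\pi_0\xi\wedge\pi_1\xi)$. These tensors span the annihilator of the linear syzygies. By (E) it is enough to prove that, at $x$,
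\begin{equation}
\sum_l\xi_l\wedge E_l=0\qquad\text{and}\qquad\sum_l(a\xi_l)\wedge E_l=0\qquad\text{on }L .
\label{syz}
\end{equation}
The form $\omega$ is closed. So Eq.~(\ref{split}) gives, at $x$,
\begin{equation}
\sum_l\xi_l\wedge E_l=\dd\Sh\wedge\dd\rho_1+\dd Z\wedge\dd\rho_2 .
\label{d1}
\end{equation}
Restriction to $L$ gives the first identity in Eq.~(\ref{syz}).

For the second, let $\iota$ be the derivation of the exterior algebra that is linear over functions and satisfies $\iota\,\dd x_i=a(x_i)\,\dd x_i$. Since $G$ is symmetric, $\iota\omega=\sum_ia(x_i)^2\,\dd\sigma_i\wedge\dd x_i$, which is closed. Also $\dd(\iota\,\dd\Sh)=\omega$ and $\dd(\iota\,\dd Z)=0$. Apply $\iota$ and then $\dd$ to Eq.~(\ref{split}), and restrict to $L$ at $x$, where $\omega|_L=0$. This gives
\[
\sum_l\xi_l\wedge\iota E_l=(\iota\,\dd\Sh)\wedge\dd\rho_1+(\iota\,\dd Z)\wedge\dd\rho_2\qquad\text{on }L .
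\]
On the other hand, applying $\iota$ to Eq.~(\ref{d1}) gives
\[
\sum_l(a\xi_l)\wedge E_l+\sum_l\xi_l\wedge\iota E_l=(\iota\,\dd\Sh)\wedge\dd\rho_1+(\iota\,\dd Z)\wedge\dd\rho_2\qquad\text{on }L .
\]
The difference of these two equations is the second identity in Eq.~(\ref{syz}). Hence $\cR_3\to\cR_2$ is onto, and (G) gives all the assertions. By Lemma~1, each solution $\St$ is the dual of a local function $S$. \hfill$\square$

\end{document}
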